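# Why Does Task Addition Work? A Short Generalization Analysis of Nonlinear Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Task arithmetic edits a model by adding the weight updates obtained from fine-tuning on separate tasks. Li et al. (2025) stated a multi-task guarantee for this method on a one-layer softmax Transformer with a ReLU perceptron. We give a short, self-contained proof of the guarantee for a large number of irrelevant patterns and any fixed step size outside a discrete set. Two sign symmetries reduce hinge-loss SGD to a recursion on two real numbers, and merging rescales each of them. The hinge loss on both tasks is then exactly zero. The same formula shows that the original statement needs a correction: the slack in its threshold for the merging coefficient cannot vanish with the step size.

## 1 Introduction

A task vector is the difference between a fine-tuned model and its starting point. Adding task vectors often produces one model that solves several tasks (Ilharco et al., 2023).

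Li et al. (2025) study this effect for tasks labelled by a majority vote of tokens. Their Theorem 1 says that SGD learns one task in $\Theta(\eta^{-1}\delta_*^{-2})$ steps, where $\eta$ is the step size and $\delta_*$ is the average fraction of label-relevant tokens. It also says that two tasks with correlation $\alpha\ge0$ can be merged with a coefficient $\lambda\ge1-\alpha+\beta$, for a small slack $\beta$. The proof estimates gradients separately for each kind of query, key and neuron, and imports activation lemmas from Li et al. (2023). This raises a question.

> *How much of the training dynamics must be known to prove that task addition succeeds?*

### 1.1 Major Contributions

1. **A proof through two scalars.** We track one scale for the perceptron and one for the attention layer. No neurons are singled out as lucky, and irrelevant and aligned tasks are treated together. The only results we quote are two textbook concentration bounds.

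2. **Zero loss.** We keep the original architecture, loss, width, batch size and initialization scale, and replace all three error bounds of the theorem by zero. Remark 2 states the scope of this result.

3. **A necessary correction.** The original slack is $\mathrm{poly}(\eta\delta_*)+\Theta(\epsilon\sqrt M)$. If its first term is read as tending to zero with $\eta$, as in the original proof, the theorem is false. A slack that is a power of $\delta_*$ suffices.

### 1.2 Related Works

**Theory of task arithmetic.** The setting and the target theorem are due to Li et al. (2025), who build on Li et al. (2023). The factors $\lambda+\alpha$ and $\lambda+\alpha^2$ below already occur in their proof, which is the only earlier proof we know of. Other analyses use linearization (Ortiz-Jimenez et al., 2023), local smoothness at fine-tuned models (Zeng et al., 2026), or early stopping (Sun and Raskutti, 2026).

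**Symmetry and reduced dynamics.** Hajjar and Chizat (2022) show that a sign symmetry makes a wide bias-free ReLU network act linearly. We use their idea for the perceptron. Describing SGD by a few summary statistics is also well established; see Ben Arous et al. (2022). Our bound on the number of steps follows the counting idea of the perceptron convergence proof (Novikoff, 1962).

## 2 Task Vector: Definition and Observations

### 2.1 Preliminaries

Let $\Psi^{(0)}$ be the initial model and $\Psi^*_{\mathcal T}$ the result of fine-tuning it on a task $\mathcal T$. The task vector is $\Delta\Psi_{\mathcal T}=\Psi^*_{\mathcal T}-\Psi^{(0)}$. A merged model has the form $\Psi^{(0)}+\sum_j\lambda_j\Delta\Psi_{\mathcal T_j}$. The generalization error is the expected hinge loss
$$L_{\mathcal T}(\Psi)=\mathbb E_{(X,y)\sim\mathcal D_{\mathcal T}}\max\{1-yf(X;\Psi),0\}.$$

### 2.2 A Motivating Observation

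Suppose that training on a pattern $\mu_j$ adds a multiple of $\mu_j^\top$ to each neuron and a multiple of $\mu_j\mu_j^\top$ to the attention matrix. A task with pattern $\mu$ sees the first update scaled by $\alpha_j=\mu_j^\top\mu$ and the second scaled by $\alpha_j^2$. Merging then depends only on
$$A=\sum_j\lambda_j\alpha_j,\qquad Q=\sum_j\lambda_j\alpha_j^2. \tag{1}$$
It remains to show that SGD produces such updates, and to find which pairs $(A,Q)$ preserve the margin.

## 3 A Closer Look at Task Vectors

### 3.1 Main Theoretical Insights

**P1. Fine-tuning learns two numbers.** Up to a vanishing error, the margin on an input is $u\,h(q)$. Here $u$ is the perceptron scale, $q$ is the attention scale, and $h$ is an explicit function determined by the token counts.

**P2. Merging rescales them.** The merged margin is $Au\,h(Qq)$. For aligned tasks $Q$ can be smaller than $A$, and the slack $\beta$ compensates for the weaker attention.

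### 3.2 Problem Formulation

**Model.** For $X=(x_1,\dots,x_P)\in\mathbb R^{d\times P}$ and $\Psi=(V,W)\in\mathbb R^{m\times d}\times\mathbb R^{d\times d}$, let
$$f(X;\Psi)=\frac1P\sum_{l=1}^Pa_l^\top\mathrm{Relu}(Vz_l),\qquad z_l=\sum_{r=1}^Pw_{rl}x_r,\qquad w_{rl}=\frac{e^{x_r^\top Wx_l}}{\sum_{r'}e^{x_{r'}^\top Wx_l}}.$$
The entries of $V^{(0)}$ and $W^{(0)}$ are independent $\mathcal N(0,\xi^2)$, with $0<\xi\le1/\sqrt m$. The frozen vectors $a_l$ are uniform on $\{\pm1/\sqrt m\}^m$ and independent of these matrices.

We allow the $a_l$ to be either all equal or mutually independent. Set $\kappa=1$ in the first case and $\kappa=1/P$ in the second. With $\bar a=\frac1P\sum_la_l$,
$$\mathbb E\,a_l^\top\bar a=\mathbb E\|\bar a\|^2=\kappa,\qquad \sqrt m\,|\bar a_i|\in\{0\}\cup[\kappa,1].$$

**Fine-tuning.** Both matrices are trained by SGD on the hinge loss, with step size $\eta$ and $B$ fresh samples per step.

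**Definition 1 (Data).** Let $v_1,\dots,v_M$ be orthonormal. A task has a unit pattern $\mu$ orthogonal to them.

- Draw a uniform label $y\in\{\pm1\}$. Independently, draw an exchangeable *template* in $(\{+,-\}\cup[M])^P$ with more symbols $+$ than $-$.
- Obtain $X$ by replacing the symbols $+$, $-$ and $k$ with $y\mu$, $-y\mu$ and $v_k$.

Write $\delta_+,\delta_-,\phi_k$ for the fractions of these symbols. Their means are $\delta_*$, $\delta_\#$ and $(1-\delta_*-\delta_\#)/M$. The *type* of the input is $(\delta_+,\delta_-)$, and we put
$$\gamma=\delta_+-\delta_-,\qquad \sigma=\delta_++\delta_-,\qquad \delta_0=1-\sigma.$$

All tasks share the $v_k$ and a finitely supported law $\nu$ of types. Let $p_{\min}$ be the smallest probability of a type and $\gamma_{\min}$ the smallest value of $\gamma$. Let $K\ge1$ satisfy $\delta_*/K\le\sigma\le K\delta_*$ for every type.

**Asymptotic convention.** As in Li et al. (2025), $d=\Theta(M)$ and $m\gtrsim M^2\log M$. We let $M\to\infty$ and hold fixed $\nu$, $\kappa$, $\eta$, the number of tasks, and an arbitrary bound $\Lambda$ on the merging coefficients. Everything else may vary with $M$, including $\xi$, the patterns and, when $\kappa=1$, the length $P$.

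"With high probability" (w.h.p.) means with probability tending to one, and $o(1)$ means convergence to zero in probability. Constants in $O(\cdot)$ depend only on the fixed quantities.

### 3.3 When does task addition succeed?

Define
$$T=\Big\lceil\frac{4}{\eta\,\kappa\,p_{\min}\gamma_{\min}^2}\Big\rceil,\qquad \beta=\min\Big\{\frac14,\;C_K\delta_*^{1/8}\Big\}, \tag{2}$$
where $C_K$ is a sufficiently large constant depending only on $K$.

**Theorem 1 (Multi-task learning).** *There is a set $\mathcal E\subset(0,1]$, depending only on $\nu$ and $\kappa$ and finite in every interval $[\eta_0,1]$ with $\eta_0>0$, for which the following holds. Let $\epsilon\in(0,1)$, and fine-tune with (i) batch size $B\ge\Omega(\epsilon^{-2}\log M)$, (ii) step size $\eta\in(0,1]\setminus\mathcal E$, and (iii) any number $t\ge T$ of steps. Then w.h.p. $L_{\mathcal T}(\Psi^*_{\mathcal T})=0$.*

*If two tasks trained in this way have $\alpha=\mu_1^\top\mu_2\ge0$, then w.h.p. the model $\Psi=\Psi^{(0)}+\Delta\Psi_{\mathcal T_1}+\lambda\Delta\Psi_{\mathcal T_2}$ satisfies*
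$$L_{\mathcal T_1}(\Psi)=L_{\mathcal T_2}(\Psi)=0\qquad\text{for all }\lambda\text{ with }\ \min\{1-\alpha+\beta,\;1-\alpha^2\}\le\lambda\le\Lambda.$$

**Remark 1 (Rates).** Suppose that every input has type $(\delta_*,\delta_\#)$, that $\delta_\#/\delta_*$ is bounded away from one, and that $\kappa=1$. Then $T=\Theta(\eta^{-1}\delta_*^{-2})$, and one can take $K=2$. In general, (2) gives the constant hidden in the original bound on $T$. Some such dependence is necessary: Appendix B.2 shows that the loss after $t$ steps is at least $1-t\eta\kappa(\delta_*-\delta_\#)^2-o(1)$.

For fixed $\eta$, we have $\beta=O((\eta\delta_*)^{1/8})$. This is the original form of the slack, without the term $\epsilon\sqrt M$. For $\alpha=0$ no slack is needed.

**Remark 2 (Scope).** The original statement leaves the joint law of the tokens and the order of limits open, and Section 3.2 specifies both. Li et al. also treat $\eta$ and $\delta_*$ as constants (their Remark 6) and exclude large $|\lambda|$ (their Remark 3), although their Theorem 1 says neither. We give no explicit threshold for $M$.

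The exclusion of $\mathcal E$ is an additional restriction, which we do not know to be necessary. It prevents the limiting trajectory from landing exactly on a kink of the hinge or the ReLU. A step size drawn from any continuous distribution avoids $\mathcal E$ almost surely.

### 3.4 Can the slack vanish with the step size?

**Theorem 2 (A positive slack is necessary).** *Let $P=2$, let every input have type $(1/2,0)$, and let $\alpha=1/2$. There is an absolute constant $c>0$ such that, under conditions (i)–(iii) with $\eta\le c$, w.h.p.*
$$L_{\mathcal T_2}(\Psi)\ge c\qquad\text{for all }\lambda\in[1-\alpha,\;1-\alpha+c].$$

**Remark 3.** Take $\epsilon=1/M$ and a small fixed $\eta\notin\mathcal E$. If $\mathrm{poly}(\eta\delta_*)$ vanishes as $\eta\to0$, the original slack is below $c$ for large $M$. The original theorem would then give loss $O(1/M)$, contradicting Theorem 2. One step that fails in its proof is the claim $\mu^\top W^{(T)}\mu=\Theta(\log T)$. In this example that entry is at most $9+o(1)$, however small $\eta$ is.

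### 3.5 Does the argument extend to a new task?

**Corollary 1 (Out-of-domain generalization).** *Train tasks $\mathcal T_j$ under conditions (i)–(iii), and let $\mathcal T'$ have pattern $\mu$. If the numbers in (1) satisfy $A,Q\ge1+\beta$, then w.h.p. the merged model has zero loss on $\mathcal T'$.*

**Remark 4.** In our regime this contains Theorem 3 of Li et al. (2025), which assumes orthonormal $\mu_j$, $A,Q\ge1+c$ and $|\lambda_j|\beta\le c$. Indeed, $\sum_j\alpha_j^2\le1$ forces some $\lambda_j\ge1$, so $c\ge\beta$. We do not treat their unlearning theorem.

### 3.6 Proof Sketch and Technical Novelty

Each irrelevant pattern is rare, so the weights acting on it barely move. This leaves the vector $V\mu$ and the scalar $\mu^\top W\mu$.

Negating a neuron together with its output weights shows that the ReLU layer acts linearly on average. Negating the label together with a neuron's weights on the irrelevant tokens shows that all neurons receive the same update, up to the factor $\bar a_i$. The second symmetry replaces the analysis of lucky neurons.

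A finite induction now compares SGD with a two-dimensional recursion. The rest is calculus on one function.

## 4 Conclusions

In this model, the effect of task arithmetic is determined by two learned scales and the two sums in (1). This gives a short proof of the multi-task guarantee and explains why aligned tasks need a slack. Bounds that are explicit in $M$ and uniform in the step size would require a finer analysis.

## A Preliminaries of Theory

We use two standard facts (Vershynin, 2010, Proposition 5.10 and Corollary 5.35).

- A sum of $m$ independent centered variables of sub-Gaussian norm at most $b$ exceeds $\theta$ in absolute value with probability at most $e\cdot\exp(-c\theta^2/(mb^2))$, for an absolute $c>0$.
- A standard Gaussian $n_1\times n_2$ matrix has operator norm at most $\sqrt{n_1}+\sqrt{n_2}+\theta$ with probability at least $1-2e^{-\theta^2/2}$.

By the second fact, w.h.p. $\|V^{(0)}\|\le3\xi\sqrt m$ and $\|W^{(0)}\|\le3\xi\sqrt d=o(1)$.

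**Reference models.** For a pattern $\mu$, define
$$\Psi_\mu(u,q)=\Big(V^{(0)}+\frac{2u}{\kappa}\bar a\mu^\top,\;q\mu\mu^\top\Big),\qquad \|(V,W)\|_\mu=\max_x\|Vx\|+\max_{x,x'}|x^\top Wx'|,$$
where $x,x'$ range over $\{\mu,v_1,\dots,v_M\}$. A superscript $\circ$ marks quantities computed in a reference model, and $V_i$ denotes row $i$ of $V$.

For each type, let
$$Z(q)=\delta_+e^q+\delta_-e^{-q}+\delta_0,\qquad s=Z'/Z,\qquad h(q)=\delta_+s(q)+\delta_-s(-q)+\delta_0s(0).$$
The signal $y\mu^\top z_l^\circ$ equals $s(q)$, $s(-q)$ or $s(0)=\gamma$, according as $x_l$ is $y\mu$, $-y\mu$ or irrelevant. Its average over $l$ is therefore $h(q)$.

**The recursion.** Start from $u_0=q_0=0$. With $\chi_t=\mathbf 1[u_th(q_t)<1]$ and expectations over the type, set
$$u_{t+1}=u_t+\frac{\eta\kappa}{4}\,\mathbb E[\chi_th(q_t)],\qquad q_{t+1}=q_t+\eta u_t\,\mathbb E[\chi_th'(q_t)]. \tag{3}$$
Write $(u_*,q_*)=(u_T,q_T)$.

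**Lemma 1 (The function $h$).** *For every type and every $q\ge0$:*

*(a) $\gamma\le h(q)\le2\gamma$, and $h(q)\le\frac54h(\tilde q)$ for $\tilde q\ge q$.*

*(b) $h'(q)/h(q)\ge-\min\{q,1/q\}$. In particular, $qh(q)$ is nondecreasing.*

*(c) If $\sigma\le1/4$ and $x=\sigma e^q$, then $h'(q)/h(q)\ge x/(6(1+x)^4)$, and $h(q)\ge(1-2/x)h(\tilde q)$ for all $\tilde q\ge0$.*

**Lemma 2 (The recursion).** *Let $0<\eta\le1$. For every type:*

*(a) $q_t\ge0$ for all $t$, and $u_*h(q_*)\ge1$.*

*(b) For $\eta$ outside a set $\mathcal E$ as in Theorem 1, $u_th(q_t)\ne1$ and $s(\pm q_t)\ne0$ for all $t\le T$.*

*(c) $A\,h(Qq_*)\ge h(q_*)$ if $A\ge Q\ge1$, and also if $A\ge1+\beta$ and $Q\ge\frac34+\beta$.*

**Lemma 3 (Margins).** *Uniformly over bounded $u,q$, over $\Psi$ with $\Delta:=\|\Psi-\Psi_\mu(u,q)\|_\mu\le1$, and over all inputs of a task with pattern $\mu$,*
$$yf(X;\Psi)=u\,h(q)+O(\Delta)+o(1).$$

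**Lemma 4 (SGD follows the recursion).** *Under conditions (i) and (ii), the SGD iterates satisfy $\|\Psi^{(t)}-\Psi_\mu(u_t,q_t)\|_\mu=o(1)$ for all $t\le T$.*

## B Proof of Main Theorems and Corollaries

### B.1 Proof of Theorem 1 and Corollary 1

By Lemma 2(a,b), $u_*h(q_*)>1$ for each of the finitely many types. By Lemmas 3 and 4, w.h.p. every input has margin greater than one at time $T$. The loss is then zero, and SGD never moves again. This proves the first claim.

For merging, write
$$\Delta\Psi_{\mathcal T_j}=\Big(\frac{2u_*}{\kappa}\bar a\mu_j^\top,\;q_*\mu_j\mu_j^\top\Big)+E_j.$$
Lemma 4 and $\|W^{(0)}\|=o(1)$ give $\|E_j\|_{\mu_j}=o(1)$.

Let $\Pi_j$ be the orthogonal projection onto $\mathrm{span}(\mu_j,v_1,\dots,v_M)$. Every gradient for task $j$ is unchanged by $(V,W)\mapsto(V\Pi_j,\Pi_jW\Pi_j)$, as (9) below shows. Hence so is $E_j$. For the pattern $\mu$ of any task, $\Pi_j\mu=\alpha_j\mu_j$ with $|\alpha_j|\le1$, so $\|E_j\|_\mu\le\|E_j\|_{\mu_j}$.

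On the tokens of that task, $\mu_j^\top$ acts as $\alpha_j\mu^\top$. The merged model therefore satisfies $\|\Psi-\Psi_\mu(Au_*,Qq_*)\|_\mu=o(1)$, and Lemma 3 gives
$$yf(X;\Psi)=Au_*\,h(Qq_*)+o(1), \tag{4}$$
uniformly over inputs and bounded coefficients. So the loss is zero w.h.p. whenever Lemma 2(c) applies. It applies in each case we need:

- For $\mathcal T_1$, $A=1+\lambda\alpha\ge Q=1+\lambda\alpha^2\ge1$.
- For $\mathcal T_2$ with $\lambda\ge1-\alpha^2$, $A=\lambda+\alpha\ge Q=\lambda+\alpha^2\ge1$.
- For $\mathcal T_2$ with $\lambda\ge1-\alpha+\beta$, $A\ge1+\beta$ and $Q\ge1-\alpha+\alpha^2+\beta\ge\frac34+\beta$.
- For Corollary 1, $A,Q\ge1+\beta$ by assumption. ∎

### B.2 Proof of Theorem 2 and the Bound in Remark 1

In Theorem 2, $h(q)=\frac14+\frac{e^q}{2(1+e^q)}$. Thus $\frac12\le h\le\frac34$ and $0<h'\le\frac18$ on $[0,\infty)$.

A step with $\chi_t=1$ has $u_t<2$. It increases each of $u_t$, $q_t$ and $u_th(q_t)$ by at most $\eta/4$. Since $\kappa\ge1/2$, we have $T\le33/\eta$. Therefore
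$$q_*\le9,\qquad u_*h(q_*)\le1+\eta/4,\qquad u_*\ge4/3.$$
The ratio $h'/h$ has a positive minimum on $[0,9]$. Inequality (6) below thus gives $q_*\ge c_0$ for an absolute $c_0>0$. As $h$ is strictly increasing,
$$\theta:=\max_{c_0\le q\le9}\frac{h(7q/8)}{h(q)}<1.$$
For $c\le1/8$ and the stated $\lambda$, we have $A\le1+c$ and $Q\le7/8$. By (4), every margin on $\mathcal T_2$ is at most $(1+c)(1+c/4)\theta+o(1)$. For small $c$ this is w.h.p. below $1-c$, which proves Theorem 2.

For Remark 1, Lemma 1(a) gives $\mathbb Eh\le2(\delta_*-\delta_\#)$, so $u_t\le t\eta\kappa(\delta_*-\delta_\#)/2$. By Lemmas 3 and 4, the mean margin is at most $t\eta\kappa(\delta_*-\delta_\#)^2+o(1)$. ∎

## C Proof of Key Lemmas

### C.1 Proof of Lemma 1

Put $D=Z(q)Z(-q)$. Over this common denominator,
$$\delta_+s(q)+\delta_-s(-q)=\gamma\,\big(\sigma^2+2\delta_+\delta_-\sinh2q+\delta_0\sigma e^q\big)/D.$$
Equivalently,
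$$h=\gamma\Big(1+\delta_0+\frac GD\Big),\qquad
\begin{aligned}
G&=-\delta_0+2\delta_+\delta_-(1-e^{-2q})+\delta_0\sigma(1-e^{-q}),\\
D&=1+4\delta_+\delta_-\sinh^2q+2\delta_0\sigma(\cosh q-1).
\end{aligned} \tag{5}$$
On $[0,\infty)$, $G$ is nondecreasing from $-\delta_0$ and $D$ is nondecreasing from $1$. Also $G\le2\delta_+\delta_-(1-e^{-2q})-\delta_0^2$ and $D\ge4\delta_+\delta_-\cosh^2q$. Hence
$$G/D\le\tanh q\,(1-\tanh q)\le\min\{1/4,\;2e^{-2q}\}.$$

(a) The first claim follows from $-\delta_0\le G/D\le2\delta_+\delta_-\le\sigma$. By the monotonicity of $G$ and $D$, we have $(G/D)(\tilde q)\ge\min\{(G/D)(q),0\}$. So $h(q)\le h(\tilde q)+\gamma/4\le\frac54h(\tilde q)$.

(b) We have $h'=\gamma(G'/D-GD'/D^2)$, which is nonnegative if $G\le0$. The functions $s$ and $s'$ are the mean and variance of a variable in $[-1,1]$. Thus $D'/D=s(q)-s(-q)\le2\min\{q,1\}$. If $G>0$, it follows that
$$-\frac{h'}{h}\le\frac GD\cdot\frac{D'}{D}\le\min\{q,\,4e^{-2q}\}\le\min\{q,\,1/q\}.$$

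(c) Now $\delta_0\ge\frac34$, $-1\le G\le-\frac12$, $\delta_0x\le D\le(1+x)^2$, and $G'+D'\ge\delta_0x$. Using $h\le2\gamma$,
$$\frac{h'}{h}\ge\frac{G'+D'}{4D^2}\ge\frac{x}{6(1+x)^4}.$$
Finally, (5) gives $h(\tilde q)\le\gamma(1+\delta_0)$ and $h(q)\ge\gamma(1+\delta_0)(1-1/D)$, where $1/D\le2/x$. ∎

### C.2 Proof of Lemma 2

(a) If $q_t\ge0$ and $u_t\ge0$, then $0\le\chi_tu_th(q_t)\le1$. Lemma 1(a,b) gives $u_{t+1}\ge u_t$ and $q_{t+1}\ge(1-\eta)q_t\ge0$.

The recursion stops moving once $\chi_t=0$ for every type. Until then, each step increases $u_t$ by at least $\eta\kappa p_{\min}\gamma_{\min}/4$. It has stopped if $u_t\ge1/\gamma_{\min}$, so it stops by time $T$.

(b) For $\eta\ge\eta_0$, the horizon $T$ is bounded. There are thus finitely many possible sequences of functions $\chi_t$ on the types. Prescribe one such sequence in (3). Then $u_th(q_t)-1$ and $s(\pm q_t)$ are real-analytic functions of $\eta\in\mathbb R$, with the nonzero values $-1$ and $\gamma$ at $\eta=0$. Each has finitely many zeros in $[0,1]$. So (b) fails for only finitely many $\eta\in[\eta_0,1]$. Let $\mathcal E$ be the set of all $\eta\in(0,1]$ for which it fails.

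(c) If $A\ge Q\ge1$, then $Ah(Qq_*)\ge Qh(Qq_*)\ge h(q_*)$ by Lemma 1(b). The second case with $\beta=1/4$ is Lemma 1(a).

It remains to treat $\beta<1/4$. We first note a consequence of (3). If $h'(q_t)/h(q_t)\ge b\ge0$ for all $t$ and all types, then
$$q_*\ge4b\sum_{t<T}u_t(u_{t+1}-u_t)\ge2b\,(u_*^2-u_*), \tag{6}$$
because $\kappa\le1$ and $0\le u_{t+1}-u_t\le1$.

Choose $C_K\ge4K$ large, so that $\beta<1/4$ forces $\delta_*$ to be as small as we need in terms of $K$. Then Lemma 1(c) applies to all types, and $q_t$ is nondecreasing.

Suppose that $e^{q_*}\le\delta_*^{-3/2}$. Then $\sigma e^{q_t}\in[\delta_*/K,\,K\delta_*^{-1/2}]$, so (6) holds with $b=\Omega_K(\delta_*^{3/2})$. Part (a) and $h\le2\sigma$ give $u_*\ge1/(2K\delta_*)$. Hence $q_*=\Omega_K(\delta_*^{-1/2})$, which contradicts the supposition for small $\delta_*$.

Therefore $\sigma e^{Qq_*}\ge\delta_*^{-1/8}/K\ge4/\beta$ for $Q\ge3/4$. By Lemma 1(c),
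$$A\,h(Qq_*)\ge(1+\beta)(1-\beta/2)\,h(q_*)\ge h(q_*).\qquad∎$$

### C.3 Proof of Lemma 3

The attention logits of $\Psi$ and $\Psi_\mu(u,q)$ differ by at most $\Delta$. So $w_{rl}/w^\circ_{rl}\in[e^{-2\Delta},e^{2\Delta}]$ and $\|z_l-z_l^\circ\|=O(\Delta)$. Since $z_l$ is a convex combination of tokens,
$$\|Vz_l-V^\circ z_l^\circ\|\le\max_x\|(V-V^\circ)x\|+\|V^\circ\|\,\|z_l-z_l^\circ\|=O(\Delta). \tag{7}$$
As $\|a_l\|=1$, it suffices to treat the reference model.

**First symmetry.** Negating $V_i^{(0)}$ and the $i$-th entries of all the $a_l$ preserves their joint law and negates $V_i^\circ$. Since $\mathrm{Relu}(x)-\mathrm{Relu}(-x)=x$, every fixed $z$ satisfies
$$\mathbb E\,a_l^\top\mathrm{Relu}(V^\circ z)=\tfrac12\,\mathbb E\,a_l^\top V^\circ z=u\,\mu^\top z. \tag{8}$$

For $\|z\|\le1$, the variable on the left is a sum of $m$ independent terms of sub-Gaussian norm $O(1/m)$. It deviates from its mean by a fixed $\theta>0$ with probability $e^{-\Omega(m)}$.

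The deviation is w.h.p. an $O(1)$-Lipschitz function of $(u,z)$. A $\theta$-net for $(u,z)$ has $e^{O(d)}$ points, there are at most $1/\kappa$ distinct $a_l$, and $m/d\to\infty$. By a union bound, $a_l^\top\mathrm{Relu}(V^\circ z)=u\mu^\top z+o(1)$ uniformly. Put $z=z_l^\circ$, multiply by $y$, and average over $l$. ∎

### C.4 Proof of Lemma 4

We use induction on $t$, recalling that $T$ is a constant. The case $t=0$ is $\|W^{(0)}\|=o(1)$.

Assume the claim at time $t$ and drop the index $t$. By Lemmas 2(b) and 3, w.h.p. the gradient of the hinge loss at every input is $-\chi y\nabla f$. In view of (3), we must show that the batch average of $\chi y\nabla f$ is
$$\Big(\tfrac12\mathbb E[\chi h(q)]\,\bar a\mu^\top,\;\;u\,\mathbb E[\chi h'(q)]\,\mu\mu^\top\Big)+o(1)\quad\text{in }\|\cdot\|_\mu.$$
With the entrywise product $g_l=a_l\odot\mathbf 1[Vz_l\ge0]$, the gradients are
$$\nabla_Vf=\frac1P\sum_lg_lz_l^\top,\qquad \nabla_Wf=\frac1P\sum_{l,r}w_{rl}\,\big(g_l^\top V(x_r-z_l)\big)\,x_rx_l^\top. \tag{9}$$

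**Step 1: Only two components matter.** We have $\|g_l\|\le1$, and w.h.p. $\|Vx_r\|=O(1)$ and $w_{rl}=O(1/P)$. Hence $\|\nabla f\|_\mu=O(1)$, and each term of this seminorm that involves $v_k$ is $O(\phi_k)$. The batch averages $\bar\phi_k$ satisfy
$$\mathbb E\max_k\bar\phi_k^2\le\sum_k\Big((\mathbb E\phi_k)^2+\frac{\mathbb E\phi_k^2}{B}\Big)\le\frac1M+\frac1B\to0.$$
Only $(\nabla_Vf)\mu$ and $\mu^\top(\nabla_Wf)\mu$ remain.

By Chebyshev's inequality, we may replace their batch averages by the expectation $\mathbb E_X$ over a fresh sample. By exchangeability, we may then replace the average over $l$ by the query $l=1$ with output weights $\bar a$. The two quantities to compute are thus
$$\mathbb E_X[\chi\,y\,(\mu^\top z)\,g]\qquad\text{and}\qquad\mathbb E_X[\chi\,y\,g^\top V\dot z], \tag{10}$$
where
$$z=z_1,\qquad g=\bar a\odot\mathbf 1[Vz\ge0],\qquad \dot z=\sum_rw_{r1}(\mu^\top x_r)(\mu^\top x_1)(x_r-z).$$

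In the reference model, $z^\circ=y\zeta\mu+n$ and $\dot z^\circ=\partial_qz^\circ$. Here $\zeta\in\{s(q),s(-q),s(0)\}$ and $n=\sum_kn_kv_k$ depend only on the template, and $0\le n_k=O(\phi_k)$. Given the type, $\zeta$ has mean $h(q)$ and $y\mu^\top\dot z^\circ$ has mean $h'(q)$.

**Step 2: We may evaluate (10) in the reference model.** As in (7), the vectors $z$ and $V\dot z$ are uniformly within $o(1)$ of their reference values. It remains to compare $g$ with $g^\circ$.

Let $\rho=u+\xi\sqrt m$. Given the input and $\bar a_i\ne0$, the variable $Y_i=\sqrt m\,V_i^\circ z^\circ/\rho$ is Gaussian. Its mean has absolute value at least $u|\zeta|/\rho$, and its standard deviation is at least $\xi\sqrt m|\zeta|/\rho$. These two bounds sum to $|\zeta|$, which is bounded below by Lemma 2(b). Its density is therefore bounded near zero:
$$\Pr\big(|Y_i|\le\theta\mid X,y,\bar a_i\big)=O(\theta)\qquad\text{whenever }\bar a_i\ne0. \tag{11}$$

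By (7), $\|Vz-V^\circ z^\circ\|=o(\rho)$ uniformly. For $t\ge1$ this holds because $\rho\ge u_1>0$. For $t=0$ it holds because $V=V^\circ$ and $\|V^\circ\|\le3\rho$.

A neuron with $|Y_i|>\theta$ changes its activation only if its input changes by more than $\theta\rho/\sqrt m$. Thus
$$\|g-g^\circ\|^2\le\frac{\#\{i:\bar a_i\ne0,\ |Y_i|\le\theta\}}{m}+\frac{\|Vz-V^\circ z^\circ\|^2}{\theta^2\rho^2}.$$
The first term has expectation $O(\theta)$ and the second is $o(1)$. Since $\theta>0$ is arbitrary, $\mathbb E_X\|g-g^\circ\|^2=o(1)$.

**Step 3: The attention update.** For a fixed input,
$$g^{\circ\top}V^\circ\dot z^\circ=\sum_i\mathbf 1[Y_i\ge0]\,\bar a_iV_i^\circ\dot z^\circ$$
is a sum of independent terms with total variance $O(1/m)$. The first symmetry preserves $\bar a_iV_i^\circ\dot z^\circ$ and almost surely complements the indicator. As in (8), the mean is therefore $u\mu^\top\dot z^\circ$. Averaging over inputs, the second quantity in (10) is $u\,\mathbb E[\chi h'(q)]+o(1)$.

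**Step 4: The perceptron update.** In the reference model, coordinate $i$ of the first quantity in (10) is almost surely
$$\tfrac12\bar a_i\big(\mathbb E[\chi h(q)]+e_i\big),\qquad e_i=\mathbb E_X[\chi\zeta\,\mathrm{sgn}\,Y_i].$$
Since $\|\bar a\|\le1$, it suffices to prove $\mathbb E[e_i^2\mid\bar a_i]=o(1)$ when $\bar a_i\ne0$. Using primes for a second independent input,
$$e_i^2=\mathbb E_{X,X'}[\chi\zeta\,\chi'\zeta'\,\mathrm{sgn}\,Y_i\;\mathrm{sgn}\,Y_i'].$$

Let $I=\{k:n_k>n_k'\}$. Delete from $n$ its coordinates outside $I$, and from $n'$ its coordinates in $I$. The deleted parts have total squared norm
$$\sum_k\min\{n_k,n_k'\}^2\le n^\top n',\qquad\text{and}\qquad \mathbb E\,n^\top n'=O(1/M).$$
So $Y_i$ and $Y_i'$ change by $O(1/M)$ in mean square. By (11), their signs change with probability $o(1)$.

**Second symmetry.** After the deletion, condition on both templates, and negate $y$ together with the Gaussians $V_i^{(0)}v_k$ for $k\in I$. This preserves the joint law, negates $Y_i$, and leaves $Y_i'$ and $\chi\zeta\chi'\zeta'$ unchanged. The expectation after the deletion is therefore zero. Hence $\mathbb E[e_i^2\mid\bar a_i]=o(1)$, which completes the induction. ∎
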